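# Acting Well Without a Model Requires Learning Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Wrong values can rank actions correctly when their errors are matched to a known transition matrix. We ask whether a learner can use this freedom without learning that matrix. We allow any update with $d$ coordinates that is computed from a sampled transition. It may be nonlinear, weight samples by their outcomes, share parameters across states, and have no critic. We assume only that its fixed points select $\varepsilon$-optimal policies. In stochastic environments, the true temporal-difference target can then be recovered from the update itself. A spectral procedure that never sees the environment distributes at most $2d$ features among the unselected actions. The features of each action approximate the true target, with error controlled by $\varepsilon$ and that action's gap. For exact comparisons among $m$ state–action pairs, leaving $k$ directions of the value function undetermined takes $(k+1)(m-1-k)$ equations, and this count is attained. It grows from the size of a Q-table to the order of a full model. In episodic tasks, an update that reads $L$ consecutive transitions can defer its values by $L-1$ real steps and no further.

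## 1 Introduction

An agent is judged by its actions. Values are only a means of choosing them, so some learning rule might manage without them. Anonymous (2026) lends support to this hope. That paper shows that outcome-dependent eligibility traces evaluate a distorted continuation model, and it finds every fixed distortion that leaves all action comparisons intact. Some of these have state-dependent value errors. Its construction for all comparisons needs the transition matrix, however. Its construction without the matrix protects one pair of actions.

Three outcomes show the obstacle. Suppose an unselected action leads to one of three states, whose true values are $(0,1,2)$. A learner tracks the mean of the wrong values $(0,1,3)$. Now move the three probabilities by $t(-2,3,-1)$. The tracked mean stays fixed, while the true mean moves by $t$. The learner rests at the same point in both environments. If the action was nearly optimal, it has become better than the selected one.

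This example does not cover a general learner. Such a learner may have no value table, its equations may mix all states and actions, and it may keep many statistics per action. Knowledge of the model can also replace knowledge of the values. Must every learner that acts well still hold the values, unless it pays for a model?

We prove that it must, to an accuracy set by the action gaps. Lemma 1 finds the true temporal-difference (TD) error inside any reliable update. Theorem 2, the main result, extracts it without access to the environment. For a learner no larger than a Q-table, one linear readout suffices (Corollary 3). Near-optimality on average over states already forces a similar conclusion (Theorem 5).

Theorem 7 gives the exact rate at which extra equations can replace values. Theorem 9 extends recovery to multi-step updates, and to outcome-dependent traces with arbitrary function approximation.

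## 2 From an arbitrary update to a hidden TD error

**The learner.** There are $n$ states, $m$ state–action pairs, and a discount $0<\gamma<1$. Rewards lie in a finite subset of $[0,1]$. An outcome is $y=(r,s')$, and an MDP $M$ gives each pair $i$ an outcome law $M_i$.

A learner has a parameter $\theta$, an update $U(\theta,i,y)\in\mathbb R^d$ with $d\ge1$, and a deterministic output policy $\pi_\theta$. Its mean update is

$$h(\theta,M)=\sum_{i,y}M_i(y)\,U(\theta,i,y).\tag{1}$$

We absorb into $U$ the probability of sampling $i$, which may depend on $\theta$, and we average out auxiliary randomness. We call $\theta$ a *root* in $M$ if $h(\theta,M)=0$. No regularity in $\theta$ is assumed.

For a rule $\theta\leftarrow\theta+\alpha U$, the number $d$ counts parameters, including those of any model that is being learned. Q-learning has $d=m$, and a tabular model has $d\approx mn$. As in Strehl et al. (2006), *model-free* means that $d$ is much smaller than $mn$.

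Fix $\theta$, and write $\pi=\pi_\theta$ and $U_i(y)=U(\theta,i,y)$. Let $\mathcal I$ contain the $q=m-n$ pairs that $\pi$ does not select. The true TD target and the gap of $i=(s,a)$ are

$$f_M(r,s')=r+\gamma V^\pi_M(s'),\qquad \Delta_i(M)=V_M^\pi(s)-Q_M^\pi(s,a).$$

**The requirement.** Fix reference outcome laws $\omega_i$ for $i\in\mathcal I$, and fix $0<\kappa\le1$. Call $M'$ a *neighbor* of $M$ if it agrees with $M$ outside $\mathcal I$ and

$$|M_i'(y)-M_i(y)|\le\kappa\,\omega_i(y)\quad(i\in\mathcal I),\qquad h(\theta,M')=h(\theta,M).$$

We say that $\theta$ is *$\varepsilon$-reliable at $M$* if two conditions hold:

1. $M_i\ge\kappa\omega_i$ for every $i\in\mathcal I$.
2. In every neighbor, $V^\pi\ge V^*-\varepsilon$ at every state.

The first condition says that the environment contains the reference noise. The second holds at every root of a learner whose roots always output $\varepsilon$-optimal policies. Projected updates are covered too, since neighbors have the same mean update.

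Measure a function of the outcome by

$$\|\varphi\|_i=\min_{b\in\mathbb R}\mathbb E_{y\sim\omega_i}|\varphi(y)-b|,$$

and let $\operatorname{dist}_i$ be the associated distance. This seminorm ignores constants, so it does not distinguish the TD target from the TD error.

**Lemma 1 (Hidden TD error).** *If $\theta$ is $\varepsilon$-reliable at $M$, then for every $i\in\mathcal I$ there is $c\in\mathbb R^d$ with*

$$\|f_M-c^{\mathsf T}U_i\|_i+\sum_{j\in\mathcal I\setminus\{i\}}\|c^{\mathsf T}U_j\|_j\le\frac{\varepsilon+\Delta_i(M)}{\kappa}.\tag{2}$$

Thus one readout of the update follows the true target at $i$ and nearly ignores the outcome at the other unselected actions. The proof is linear programming duality (Appendix A.1).

The lemma alone does not show that the learner knows the values. The vector $c$ depends on $M$, and it can have many more entries than there are states. The next section removes this dependence.

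## 3 Correct actions, recoverable values

**Theorem 2 (Value recovery).** *From the functions $U_i$ and the laws $\omega_i$ alone, one can construct numbers $k_i\ge0$ with*

$$\sum_{i\in\mathcal I}k_i\le d$$

*and, for each $0<\lambda<1$, linear spaces $W_i$ of readouts $c^{\mathsf T}U_i$ with the following properties. Either $W_i=\{0\}$ or $\dim W_i<k_i/\lambda$. For every $M$ at which $\theta$ is $\varepsilon$-reliable and every $i\in\mathcal I$,*

$$\operatorname{dist}_i(f_M,W_i)\le\max\left\{1,\frac{\sqrt{\lambda(k_i+1)}}{1-\lambda}\right\}\frac{\varepsilon+\Delta_i(M)}{\kappa}.\tag{3}$$

With $\lambda=1/2$ there are at most $2d$ features in total, and the factor in Eq. (3) is $\sqrt{2(k_i+1)}$. With $\lambda=1/(4k_i+4)$ the factor is one, and action $i$ uses at most $4k_i(k_i+1)$ features.

For a learner with $O(q)$ parameters, most actions therefore receive $O(1)$ features. Their error is $O((\varepsilon+\Delta_i)/\kappa)$, whatever the number of states or the discount. The same features work in every environment where $\theta$ is reliable. Since $V^\pi$ is within $\varepsilon$ of $V^*$, they also approximate the optimal TD target.

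**The decoder.** The construction has three steps.

1. Form a matrix $A$ with rows indexed by $(j,y)$. Its columns are a basis of the arrays $\omega_j(y)\,(c^{\mathsf T}U_j(y)+b_j)$, as $c$ and the constants $b_j$ vary.
2. Find weights by iterating $w_z\leftarrow\big[A_z(A^{\mathsf T}\operatorname{diag}(w)^{-1}A)^{-1}A_z^{\mathsf T}\big]^{1/2}$. This converges geometrically.
3. Use the squared norm $\sum_ze(z)^2/w_z$ on the column space. For each action $i$, keep the principal directions that place more than a fraction $\lambda$ of their squared norm on the rows of $i$.

**Proof idea.** The readout in Lemma 1 is concentrated on one action. A trace identity limits the total number of concentrated directions. That identity concerns squared norms, whereas reliability gives only an $L^1$ bound. The weights in step 2, due to Lewis (1978), connect the two with a loss that depends only on $k_i$. Appendix A.2 gives the proof.

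**Corollary 3 (Table-sized learners).** *Suppose every state has at least three actions and $d\le m$. The decoder finds an action $i\in\mathcal I$ and one vector $c$ such that, at every $M$ where $\theta$ is $\varepsilon$-reliable,*

$$\min_{\alpha\in\mathbb R}\|f_M-\alpha\,c^{\mathsf T}U_i\|_i\le\frac{6(\varepsilon+\Delta_i(M))}{\kappa}.$$

When rewards are random, they also fix the scale $\alpha$ (Appendix A.3). The value function is then recovered up to an additive constant.

**Large learners.** The factor in Eq. (3) grows with $k_i$. It disappears if we count the missing information in bits.

**Proposition 4 (Missing information).** *Fix $\varepsilon$, $\kappa$, $\eta>0$ and an integer $\ell\ge1$. For all but at most $\ell-1$ actions $i\in\mathcal I$, there is a list, independent of $M$, of at most*

$$4\left(3+\frac1{(1-\gamma)\eta}\right)^{2d/\ell}$$

*functions with the following property. If $\theta$ is $\varepsilon$-reliable at $M$ and $\varepsilon+\Delta_i(M)\le\kappa\eta$, then $f_M$ is within $6\eta$ of a listed function in $\|\cdot\|_i$.*

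Take $\ell=\lceil q/2\rceil$ and fix the accuracy and discount. A general value function takes order $n$ bits to describe, but given $\theta$ only $O(1+d/q)$ bits are missing. The conclusion remains informative until $d$ reaches the order of the model size.

**Average performance.** Call $\theta$ *$\varepsilon$-reliable on average* if the second reliability condition is weakened to $\frac1n\sum_s(V^*-V^\pi)(s)\le\varepsilon$. Let $\bar\Delta(M)$ be the mean gap over $\mathcal I$.

**Theorem 5 (Average loss suffices).** *Suppose all states have the same number of actions, at least two, and all $\omega_i$ are equal. Put $J=\lceil2d/q\rceil$. There is one space $W$ of dimension less than $J$, independent of $M$, such that*

$$\operatorname{dist}(f_M,W)\le2J^2\,\frac{2\varepsilon+\bar\Delta(M)}{\kappa}$$

*at every $M$ where $\theta$ is $\varepsilon$-reliable on average.*

**Why the gap appears.** Errors smaller than the gaps cannot change a decision. The linear dependence on the gap is therefore unavoidable, even with many features.

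**Proposition 6 (The gap term is necessary).** *Let $n$ be even, $\gamma=\kappa=1/2$ and $0<\beta\le1/12$, with binary rewards and uniform $\omega_i$. There is an update with $d=m$ and a parameter $\theta$ with the following property. For every space $W$, some MDP in which $\theta$ is a $0$-reliable root has all gaps at most $6\beta$ and*

$$\operatorname{dist}(f_M,W)\ge\frac{\beta\,(n-2-\dim W)}{4n}.$$

## 4 What does it cost to leave values unknown?

For a learner that reports exact gaps, the tradeoff between values and equations can be determined exactly. In this section there are at least two reward values. An MDP is *positive* if every outcome has positive probability under every pair.

Let $\mathcal M_\theta$ be the set of MDPs in which $\theta$ is a root. Fix any stationary policy $\pi$. Let $C$ have $p\ge1$ linearly independent rows, each comparing two actions at one state.

**Theorem 7 (Exact price of unknown values).** *Suppose $\mathcal M_\theta$ contains a positive MDP and $CQ^\pi_M$ is the same for all $M\in\mathcal M_\theta$. Let $k$ be the dimension of the affine hull of $\{V_M^\pi:M\in\mathcal M_\theta\}$, modulo constants. Then*

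$$d\ge(k+1)(n+p-1-k).\tag{4}$$

*For every positive $M_0$ and every $0\le k\le n-1$, some update with a root in $M_0$ satisfies these hypotheses with this $k$ and attains equality.*

**Proof idea.** Having given gaps is equivalent to the singularity of a matrix that is affine in $M$. The value function spans its kernel. Each independent kernel vector imposes $n+p-1-k$ linear conditions on the directions in which $M$ may move. Appendix B has the details.

Table 1 specializes to all comparisons, $p=m-n$, with $n\ge2$ and at least two actions per state. The bound then increases with $k$.

Table 1: **Each undetermined direction costs another block of equations.**

| Undetermined directions | Equations required |
|---|---|
| $0$ | $m-1$ |
| $1$ | $2(m-2)$ |
| $k$ | $(k+1)(m-1-k)$ |
| all $n-1$ | $n(m-n)$ |

With fewer than $2(m-2)$ equations, the root determines the true values up to a constant. The last row equals the $mn$ parameters of the mean rewards and transitions, less the $n(n-1)$ dimensions of model equivalence (Batra, 2026) and the $n$ dimensions of reward shaping (Ng et al., 1999).

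Equation (4) also shows why a few comparisons are easier than control. All values can be dropped for $np$ equations, as in evaluation by occupancies (Liu et al., 2018). That is cheap for one comparison and has the order of a model for all of them.

The first row of the table applies even when no gaps are reported.

**Proposition 8 (A Q-table is minimal).** *Let $m>n$. If a learner has a root in every MDP and its roots always output optimal policies, then $d\ge m-1$. This bound is attained.*

## 5 From single transitions to windows and traces

A multi-step update can obtain part of a value from the sampled trajectory. The rest must still come from its parameters.

Consider a finite-horizon MDP with time included in the state, and allow $\gamma=1$. Episodes start from a fixed law and follow a Markov behavior policy determined by $\theta$. Now $h$ is the expected total update of an episode.

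Fix a time $t$. Let $\mathcal I$ contain the unselected pairs at that time, and define reliability using this set. Let $n'$ be the number of states at time $t+1$.

We also consider the same-outcome trace

$$e_u=\phi(\theta,i_u)+\gamma G_ue_{u-1},\qquad e_{-1}=0,\qquad\text{total update}=\sum_ue_u\delta_u.\tag{5}$$

Here $\phi$ is any vector, such as a network gradient. The scalars $G_u$ and $\delta_u$ are arbitrary functions of $\theta$, the transition at time $u$, and the next action. Define the trace's expected correction

$$\zeta(j)=\mathbb E\Big[\sum_{u>t}\gamma^{u-t}G_{t+1}\cdots G_u\,\delta_u\ \Big|\ i_{t+1}=j\Big].$$

**Theorem 9 (Real steps only defer values).** *In each case below, there are numbers $k_i$ and spaces $W_i$ that satisfy the dimension bound of Theorem 2 and Eq. (3).*

1. *The total update is a sum of arbitrary functions of $\theta$ and at most $L$ consecutive transitions. Then $\sum_ik_i\le d+n'$. The spaces depend on $M$ only through its laws before time $t$ and at times $t+1,\dots,t+L-1$.*
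2. *The update is Eq. (5). Then $\sum_ik_i\le2|\mathcal I|+n'$, for any $d$. The spaces depend on $M$ only through $\zeta$ and the visit probabilities at time $t$.*

In the first case, the values at time $t+1$ depend on the whole future, but their features use nothing from time $t+L$ onward. Up to the feature weights and the stated error, that information must be in $\theta$. The $L-1$ intervening steps can be used, as in an $L$-step method that stores values only at every $L$th time.

In the second case, the critic and the coefficient are unrestricted. If the learner is reliable, the parameters and the trace's own correction must together carry the true values.

## 6 Related work

Anonymous (2026) characterizes the value errors that cancel for a given transition matrix, across all rewards and policies. We fix the learner's equations and vary the environment. Value equivalence (Grimm et al., 2020) and advantage-learning operators (Bellemare et al., 2016) give sufficient conditions for correct decisions. Farahmand (2011) shows that large gaps make value errors harmless. Theorem 2 is a converse for arbitrary updates.

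Several results show that broad competence requires a world model (Richens et al., 2025; Nayebi, 2026). Others recover dynamics from values or optimal actions for many rewards (Letcher et al., 2026; Batra, 2026). Here there is one task, and what is recovered is the value function. Fox and Loewenstein (2025) discuss whether values can be eliminated from theories of learning, and Cheikhi and Russo (2024) study the statistical cost of representing only values. We know of no published necessity theorem for values in approximate control with unrestricted updates.

Our tools have earlier sources. The root condition makes $U$ an identification function, and Lemma 1 is a quantitative relative of Osband's principle (Osband, 1985; Frongillo & Kash, 2021). Ramaswamy and Agarwal (2016) obtain dimension bounds for classification by perturbing at ties. Nisan and Segal (2006) prove an economic analogue: finding an efficient allocation must reveal prices.

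The weight iteration is that of Cohen and Peng (2015). Lemma A.1 is a maximum-volume form of the width comparison of Mityagin and Henkin (1963). Theorem 7 uses the kernel-to-range argument of Flanders (1962), and its extremal examples are compression spaces. Once its matrix is set up, the threshold $2(m-2)$ also follows from the classification of large spaces of bounded-rank matrices (Atkinson & Lloyd, 1980; de Seguins Pazzis, 2015).

## 7 Scope and conclusion

The results concern mean updates in finite MDPs. They say nothing about convergence or sample size. Reliability must hold throughout a neighborhood, so a learner that is right only by accident is not constrained. Equation (3) tests outcomes that the environment can produce, and it is empty for deterministic actions. We do not know whether its factor $\sqrt{k_i+1}$ is needed with $O(k_i)$ features. Theorem 9 is episodic. Full-return methods such as REINFORCE need not store values, because their windows reach the end of the episode.

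Within this scope, values are forced by the task of choosing between close actions under noise. A learner can store them, obtain them from real steps, or pay for a model. Reweighting outcomes does not provide another option.

## References

Anonymous. A contractive Bellman update can solve the wrong Bellman equation. Submitted to ICLR 2027, 2026.

M. D. Atkinson and S. Lloyd. Large spaces of matrices of bounded rank. *Quarterly Journal of Mathematics*, 31, 1980.

N. Batra. From optimal actions to world models: Identifiability of transition kernels in discounted MDPs. arXiv:2608.07301, 2026.

M. G. Bellemare, G. Ostrovski, A. Guez, P. S. Thomas, and R. Munos. Increasing the action gap: New operators for reinforcement learning. *AAAI*, 2016.

D. Cheikhi and D. Russo. On the limited representational power of value functions and its links to statistical (in)efficiency. arXiv:2403.07136, 2024.

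M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

C. de Seguins Pazzis. Large spaces of bounded rank matrices revisited. arXiv:1507.05375, 2015.

A. Farahmand. Action-gap phenomenon in reinforcement learning. *NeurIPS*, 2011.

H. Flanders. On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 37, 1962.

L. Fox and Y. Loewenstein. Is there value in reinforcement learning? arXiv:2505.04822, 2025.

R. Frongillo and I. A. Kash. Elicitation complexity of statistical properties. *Biometrika*, 108, 2021.

C. Grimm, A. Barreto, S. Singh, and D. Silver. The value equivalence principle for model-based reinforcement learning. *NeurIPS*, 2020.

A. Letcher, M. Fellows, A. D. Goldie, J. Richens, J. N. Foerster, and O. Richardson. Inverting the Bellman equation: From Q-values to world models. arXiv:2606.21173, 2026.

D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.

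Q. Liu, L. Li, Z. Tang, and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.

B. S. Mityagin and G. M. Henkin. Inequalities between $n$-diameters. *Proceedings of the Seminar on Functional Analysis*, Voronezh, 1963.

A. Nayebi. What capable agents must know: Selection theorems for robust decision-making under uncertainty. arXiv:2603.02491, 2026.

A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations. *ICML*, 1999.

N. Nisan and I. Segal. The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory*, 129, 2006.

K. Osband. *Providing Incentives for Better Cost Forecasting*. PhD thesis, University of California, Berkeley, 1985.

H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 17, 2016.

J. Richens, D. Abel, A. Bellot, and T. Everitt. General agents contain world models. arXiv:2506.01622, 2025.

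A. L. Strehl, L. Li, E. Wiewiora, J. Langford, and M. L. Littman. PAC model-free reinforcement learning. *ICML*, 2006.

## A Proofs of value recovery

### A.1 The hidden TD error

Let $\Omega=\{(j,y):j\in\mathcal I,\ \omega_j(y)>0\}$. Let $E\subseteq\mathbb R^\Omega$ consist of the arrays

$$e(j,y)=\omega_j(y)\big(c^{\mathsf T}U_j(y)+b_j\big),\qquad c\in\mathbb R^d,\ b\in\mathbb R^{\mathcal I}.$$

*Proof of Lemma 1.* Take $x\in E^\perp$ with $\|x\|_\infty\le1$. Set $M'_j(y)=M_j(y)+\kappa\omega_j(y)x(j,y)$ on $\Omega$, and leave the other entries unchanged.

The entries are nonnegative because $M_j\ge\kappa\omega_j$. Orthogonality to $E$ preserves the row sums and the mean update. Hence $M'$ is a neighbor.

Only unselected actions changed, so $V^\pi_{M'}=V^\pi_M$. For $i=(s,a)$,

$$-\Delta_i(M)+\kappa\sum_y\omega_i(y)x(i,y)f_M(y)=Q^\pi_{M'}(i)-V^\pi_{M'}(s)\le V^*_{M'}(s)-V^\pi_{M'}(s).\tag{A.1}$$

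The right side is at most $\varepsilon$.

Let $F$ equal $\omega_if_M$ on row $i$ and zero elsewhere. By $\ell_1$–$\ell_\infty$ duality,

$$\min_{e\in E}\|F-e\|_1=\max_{x\in E^\perp,\ \|x\|_\infty\le1}\ \sum_{z\in\Omega}x(z)F(z)\le\frac{\varepsilon+\Delta_i(M)}\kappa.\tag{A.2}$$

Minimizing over the constants $b_j$ first gives Eq. (2). □

### A.2 The decoder

*Proof of Theorem 2.* Let the columns of $A$ be a basis of $E$. No row of $A$ is zero, because the constants $b_j$ are free.

**Weights.** The iteration in step 2 maps positive vectors to positive vectors. It is monotone and homogeneous of degree $1/2$. It is therefore a $1/2$-contraction in the complete metric $\max_z|\log w_z-\log w'_z|$. Let $w$ be its fixed point.

Give $E$ the inner product $\langle e,e'\rangle=\sum_ze(z)e'(z)/w_z$, with norm $|\cdot|_w$. For any orthonormal basis $(e_l)$, the fixed-point equation says that $\sum_le_l(z)^2=w_z^2$. Consequently

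$$|e(z)|\le w_z\,|e|_w\qquad(e\in E).\tag{A.3}$$

**Counting directions.** Define positive semidefinite operators $\Gamma_i$ on $E$ by

$$\langle e,\Gamma_ie'\rangle=\sum_y\frac{e(i,y)e'(i,y)}{w_{i,y}}.$$

They sum to the identity, and $\operatorname{tr}\Gamma_i=\sum_yw_{i,y}$.

The array equal to $\omega_i$ on row $i$ and zero elsewhere lies in $E$. Every $\Gamma_j$ with $j\ne i$ annihilates it, so it is an eigenvector of $\Gamma_i$ with eigenvalue one. Put $k_i=\operatorname{tr}\Gamma_i-1\ge0$. Then

$$\sum_ik_i=\dim E-|\mathcal I|\le d.$$

Complete this eigenvector to an orthogonal eigenbasis of $\Gamma_i$. The other eigenvalues sum to $k_i$, so the number exceeding $\lambda$ is zero or less than $k_i/\lambda$. For each corresponding eigenvector, choose a vector $c$ that represents it in the definition of $E$. Let $W_i$ be the span of these readouts $c^{\mathsf T}U_i$.

**Error.** Let $e$ attain the minimum in Eq. (A.2). Split its error into

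$$\eta_1=\sum_y|\omega_i(y)f_M(y)-e(i,y)|,\qquad \eta_2=\sum_{j\ne i}\sum_y|e(j,y)|.$$

Write $e=e^++e^-$, where $e^+$ is the component in the eigenspaces of $\Gamma_i$ above $\lambda$. On row $i$, the function $e^+/\omega_i$ is an element of $W_i$ plus a constant.

Orthogonality of the eigenspaces and Eq. (A.3) give

$$(1-\lambda)|e^-|_w^2\le\langle e^-,(\mathrm{Id}-\Gamma_i)e\rangle=\sum_{j\ne i}\sum_y\frac{e^-(j,y)e(j,y)}{w_{j,y}}\le|e^-|_w\,\eta_2.$$

Thus $|e^-|_w\le\eta_2/(1-\lambda)$. By Cauchy–Schwarz,

$$\sum_y|e^-(i,y)|\le\sqrt{k_i+1}\,\langle e^-,\Gamma_ie^-\rangle^{1/2}\le\frac{\sqrt{\lambda(k_i+1)}}{1-\lambda}\,\eta_2.$$

The distance from $f_M$ to $W_i$ is at most this quantity plus $\eta_1$. Since $\eta_1+\eta_2\le(\varepsilon+\Delta_i(M))/\kappa$, Eq. (3) follows. □

### A.3 One feature

*Proof of Corollary 3.* Here $q\ge2m/3$, so some $i$ has $k_i\le3/2$. Take $\lambda=3/4$. Then $\dim W_i\le1$, and the factor in Eq. (3) is at most $\sqrt{30}<6$. □

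**Fixing the scale.** Suppose that under $\omega_i$ the reward is a fair bit independent of the successor. Put $\psi(\varphi)=2\mathbb E_{\omega_i}[(2r-1)\varphi]$. Then $\psi(f_M)=1$ and $|\psi(\varphi)|\le2\|\varphi\|_i$.

Let $\varphi=c^{\mathsf T}U_i$, and suppose $\|f_M-\alpha\varphi\|_i\le\eta\le1/4$. Then $\psi(\varphi)\ne0$, and we may normalize $c$ so that $\psi(\varphi)=1$. This gives $|1-\alpha|\le2\eta$, and hence

$$\|f_M-\varphi\|_i\le2\eta\,(1+2\|f_M\|_i).$$

Averaging $\varphi$ over the reward recovers $\gamma V^\pi_M$, up to a constant, with at most this mean absolute error.

### A.4 Counting the missing bits

*Proof of Proposition 4.* Every target satisfies $\|f_M\|_i\le R=1/(2-2\gamma)$. Call a target *eligible* for $i$ if it comes from an MDP satisfying the two hypotheses. Suppose each of $\ell$ actions has $N$ eligible targets at mutual distances greater than $6\eta$.

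Consider arrays modulo row constants, with norm $\sum_j\|\cdot\|_j$. The readouts $(c^{\mathsf T}U_j)_j$ form a subspace of dimension at most $d$. A word in $\{1,\dots,N\}^\ell$ chooses one target for each of the $\ell$ actions, and so defines an array that is zero on the other rows. Summing the readouts from Lemma 1 approximates this array within $\ell\eta$.

At most $2^\ell N^{\ell/2}$ words are within Hamming distance $\ell/2$ of a given word. Greedy selection therefore gives at least $N^{\ell/2}/2^\ell$ words at mutual distances greater than $\ell/2$.

Their readouts are more than $3\ell\eta-2\ell\eta=\ell\eta$ apart and have norm at most $\ell(R+\eta)$. Comparing volumes gives

$$N^{\ell/2}/2^\ell\le(3+2R/\eta)^d.$$

So $N$ is at most the stated bound. For all but $\ell-1$ actions, a maximal separated set of eligible targets is then the required list. □

### A.5 Average loss

We use one elementary fact here and in Appendix A.6. A subspace of $\mathbb R^D$ cut out by $d$ equations contains a point of $[-1,1]^D$ with at most $d$ coordinates different from $\pm1$. Any vertex of the intersection is such a point.

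**Lemma A.1.** *Let $\mathcal F$ be a subset of a finite-dimensional normed space, and let $J\ge1$. At least one of the following holds.*

1. *Some subspace of dimension less than $J$ is within $2J^2$ of every member of $\mathcal F$.*
2. *There are $f_1,\dots,f_J\in\mathcal F$, functionals $x_1,\dots,x_J$ of norm at most $1/J$, and $\tau>2$ such that $x_j(f_l)=\tau\mathbf 1\{j=l\}$.*

*Proof.* Suppose the first statement fails. By compactness of the Grassmannian, it fails for a finite subset, so assume that $\mathcal F$ is finite.

Choose $f_1,\dots,f_{J-1}\in\mathcal F$ and unit functionals $y_1,\dots,y_{J-1}$ that maximize $D=|\det(y_j(f_l))|$. Since $\mathcal F$ spans at least $J$ dimensions, $D>0$. Some $f_J\in\mathcal F$ has distance $\sigma>2J^2$ from their span. Choose a unit functional $y_J$ that vanishes on the span and has $y_J(f_J)=\sigma$.

The matrix $H=(y_j(f_l))_{j,l\le J}$ has $|\det H|=\sigma D$. By maximality, all its cofactors are at most $D$ in magnitude. The entries of $H^{-1}$ are therefore at most $1/\sigma$ in magnitude. Take $\tau=\sigma/J^2$ and $x_j=\tau\sum_l(H^{-1})_{jl}y_l$. □

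*Proof of Theorem 5.* The dual of our normed space consists of functions $x$ with $\mathbb E_\omega x=0$. It carries the supremum norm, and the pairing is $x(f)=\mathbb E_\omega[xf]$.

Let $(\xi_i)_{i\in\mathcal I}$ be functionals of norm at most one with $\sum_i\xi_i(U_i)=0$. Both $\xi$ and $-\xi$ define neighbors. In each, Eq. (A.1) shows that the mean positive advantage over $\mathcal I$ is at most $\varepsilon$. Using $|a|-\Delta\le(a-\Delta)_++(-a-\Delta)_+$ gives

$$\frac\kappa q\sum_i|\xi_i(f_M)|\le2\varepsilon+\bar\Delta(M).\tag{A.4}$$

Apply Lemma A.1 to the functions $\kappa f_M/\eta$, where $\theta$ is reliable on average at $M$ and $\eta>2\varepsilon+\bar\Delta(M)$. The first alternative gives the theorem.

Suppose the second holds. For $t\in[-1,1]^{\mathcal I\times J}$, put $\xi_i=\sum_jt_{ij}x_j$. The condition $\sum_i\xi_i(U_i)=0$ is $d$ linear equations in $t$. Choose a solution with at most $d$ entries different from $\pm1$.

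Some column $l$ has at most $d/J\le q/2$ such entries. Then $\frac1q\sum_i|\xi_i(f_l)|\ge\tau/2>1$, which contradicts Eq. (A.4). □

### A.6 Necessity of the gap term

*Proof of Proposition 6.* Let $u$ equal $1$ on half of the states and $-1$ on the rest. The update estimates the $m$ mean rewards. The parameter $\theta$ records $1/2+\beta u(s)$ for the selected action at $s$, and $1/2-3\beta$ for every other action.

In any MDP with these means, $V^\pi$ lies in $[1-2\beta,1+2\beta]$. The unselected action values lie in $[1-4\beta,1-2\beta]$. Thus $\pi$ is optimal and all gaps are at most $6\beta$. Give the unselected actions uniform successors independent of the reward, so that $M_i\ge\omega_i/2$.

Regard a function of the state as a function of the outcome's successor. Choose $\sigma\in[-1,1]^n$ orthogonal under $\omega$ to $1$, $u$ and $W$, with at least $n-2-\dim W$ entries equal to $\pm1$. Give the selected actions the transitions

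$$P^\pi(s,s')=\frac{1+\sigma(s)u(s')}n.$$

Then $P^\pi u=\sigma$ and $P^\pi\sigma=0$, so $V^\pi=1+\beta u+\beta\sigma/2$. Therefore

$$\operatorname{dist}(f_M,W)\ge\mathbb E_\omega[\sigma f_M]=\frac\beta{4n}\sum_s\sigma(s)^2.\qquad\square$$

## B Proofs of the exact counts

### B.1 Gaps as a singular matrix

Let $r_M\in\mathbb R^m$ and $P_M\in\mathbb R^{m\times n}$ be the mean rewards and transitions. Let $\Pi$ average over actions under $\pi$, and let $S$ copy each state coordinate to its actions. Since $\Pi S=\mathrm{Id}$ and $CS=0$, the matrix $\Lambda=\binom{\Pi}{C}$ has rank $n+p$. Put

$$\mathcal D=\mathbb R\oplus(\mathbb R^n/\mathbb R\mathbf 1),\qquad\mathcal C=\mathbb R^{n+p}/\mathbb R(\mathbf 1,0).$$

These spaces have dimensions $n$ and $n+p-1$. For a vector of gaps $g$, define $N_M:\mathcal D\to\mathcal C$ by

$$N_M(\alpha,[u])=\big[\alpha\Lambda r_M-\alpha(0,g)+\Lambda(\gamma P_M-S)u\big].$$

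This is well defined because $\Lambda(\gamma P_M-S)\mathbf 1=-(1-\gamma)(\mathbf 1,0)$. We need two properties.

**Every matrix direction occurs.** The map $M\mapsto N_M$ is affine. A perturbation of $M$ with zero row sums can change $r_M$ by any vector and $P_M$ by any matrix with zero row sums. Since $\Lambda$ is onto, the linear part of the map is onto $\operatorname{Hom}(\mathcal D,\mathcal C)$. The perturbations that preserve $h(\theta,\cdot)$ therefore map onto a subspace $\mathcal T$ of codimension at most $d$.

**The kernel is the value.** Put $x_M=(1,[V^\pi_M])$. Suppose $N_M(\alpha,[u])=[(0,a)]$. After adding a constant to $u$, the equality holds in $\mathbb R^{n+p}$. Its two blocks read

$$u=\alpha V_M^\pi,\qquad a=\alpha(CQ_M^\pi-g).\tag{B.1}$$

Conversely, $N_Mx_M=[(0,CQ_M^\pi-g)]$. Hence $\ker N_M=\mathbb Rx_M$ if $CQ^\pi_M=g$, and the kernel is zero otherwise.

### B.2 The price of unknown values

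*Proof of Theorem 7.* Take $g$ to be the common gaps. The span $\mathcal W$ of the vectors $x_M$, for $M\in\mathcal M_\theta$, has dimension $k+1$. Positive MDPs are dense in the convex set $\mathcal M_\theta$. We can therefore choose a basis $x_0,\dots,x_k$ of $\mathcal W$ that comes from positive MDPs, with matrices $N_0,\dots,N_k$.

Let $X\in\mathcal T$. For small $|t|$, the matrix $N_j+tX$ belongs to an MDP in $\mathcal M_\theta$. Its kernel vector $x_j(t)$ is smooth in $t$ and lies in $\mathcal W$. Differentiating $(N_j+tX)x_j(t)=0$ gives

$$Xx_j\in N_j\mathcal W.$$

The space $N_j\mathcal W$ has dimension $k$, so this is $n+p-1-k$ linear conditions on $Xx_j$. The $x_j$ are independent, so the conditions for different $j$ are independent. This proves Eq. (4).

For equality, take $g=CQ^\pi_{M_0}$ and any $(k+1)$-dimensional $\mathcal W\subseteq\mathcal D$ containing $x_{M_0}$. The condition

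$$N_M\mathcal W\subseteq N_{M_0}\mathcal W\tag{B.2}$$

consists of $(k+1)(n+p-1-k)$ affine equations in $M$. Every affine function of $M$ has the form of Eq. (1), so these equations define an update.

Under Eq. (B.2), $N_M$ maps $\mathcal W$ into a space of smaller dimension. By Eq. (B.1), the gaps equal $g$ and $x_M\in\mathcal W$.

It remains to show that the $x_M$ span $\mathcal W$. Let $x\in\mathcal W$ be close to $x_{M_0}$, with first coordinate one. The map

$$(\alpha,[u])\mapsto N_{M_0}(\alpha,[u])-\alpha N_{M_0}x$$

is close to $N_{M_0}$, satisfies Eq. (B.2), and annihilates $x$. It equals $N_M$ for some positive $M$, which then has $x_M=x$. □

### B.3 One optimal action

*Proof of Proposition 8.* Choose a positive $M_0$ whose rows are all equal, so that all actions are tied. Let $\theta$ be a root in $M_0$. Let $C$ subtract the selected action from each of the $q$ unselected actions, and take $g=0$. Then $a(M)=CQ^\pi_M$ is nonpositive on $\mathcal M_\theta$ and zero at $M_0$. Write $N_0$ and $x_0$ for the matrix and kernel vector at $M_0$.

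By Eq. (B.1) and a dimension count, $\mathcal C$ is the direct sum of the range of $N_0$ and $\{[(0,a)]\}$. Let $Y:\mathcal C\to\mathbb R^q$ be the projection onto the second summand.

Move $M_0$ within $\mathcal M_\theta$ along a line with matrix direction $X\in\mathcal T$. Let $\dot x(X)$ be the derivative of $x_M$. Then

$$a(t)=Y(N_0+tX)x(t)=tYXx_0+t^2YX\dot x(X)+O(t^3).$$

Nonpositivity for both signs of $t$ gives $\dot a(0)=0$ and $YX\dot x(X)\le0$.

Differentiating $(N_0+tX)x(t)=[(0,a(t))]$ now gives $N_0\dot x(X)=-Xx_0$. The vector $\dot x(X)$ has first coordinate zero, and $N_0$ is injective on such vectors. So $\dot x$ is linear in $X$, with kernel $\mathcal T_0=\{Z\in\mathcal T:Zx_0=0\}$. Let $b$ be its rank.

For $Z\in\mathcal T_0$ and every real $s$, we have $Y(X+sZ)\dot x(X)\le0$. Hence $YZ\dot x(X)=0$. Together with $Zx_0=0$, this imposes $m-1+qb$ independent conditions on $Z$. Since $\mathcal T_0$ has codimension $b$ in $\mathcal T$,

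$$d\ge m-1+(q-1)b\ge m-1.$$

For attainment, let the parameter be a table $Q$ modulo constants. Require the $m$ expected Q-learning errors to be equal. These $m-1$ equations hold exactly when $Q-Q^*$ is constant, and then every greedy policy is optimal. □

## C Proof for windows and traces

Appendices A.1 and A.2 used only one property of the functions $U_i$: a perturbation of the rows in $\mathcal I$ that preserves $\sum_{i\in\mathcal I}\mathbb E_{M_i}U_i$ also preserves $h$. It is enough to supply other functions with this property.

*Proof of Theorem 9.* Let $\nu_i$ be the probability of visiting $i$ at time $t$. Changing the rows in $\mathcal I$ does not affect it. In both cases we include the $n'$ coordinates $\nu_i\mathbf 1\{s'=s\}$. Preserving their total means preserves the law of the state at time $t+1$, and hence the law of the trajectory from that time onward.

**Windows.** Terms whose windows end before $t$ are unaffected. Terms whose windows begin after $t$ keep their expectations.

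For the remaining terms, let $\widetilde U_i(y)$ be $\nu_i$ times their expected sum, given that $i$ is visited and its outcome is set to $y$. Set $\widetilde U_i=0$ if $\nu_i=0$. An episode visits time $t$ once, so the change in $h$ is

$$\sum_{i\in\mathcal I}\sum_y\big(M'_i(y)-M_i(y)\big)\widetilde U_i(y).$$

The functions $\widetilde U_i$ have $d$ coordinates. They depend only on $\theta$, the laws before time $t$, and the laws at times $t+1,\dots,t+L-1$. Apply Appendices A.1 and A.2 with these $d+n'$ coordinates.

**Traces.** Unrolling Eq. (5) writes the total update as

$$\sum_{u<t}e_u\delta_u+e_t\Big(\delta_t+\sum_{u>t}\gamma^{u-t}G_{t+1}\cdots G_u\delta_u\Big)+(\text{terms from entries added after time }t).$$

The first and last parts keep their expectations.

Given $i_t=i$, the inherited trace $e_{t-1}$ is independent of the outcome and of the future. Let $\bar e_i$ be its conditional mean. The middle part has conditional mean

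$$\phi(\theta,i)\,\mathbb E[\delta_t+\zeta(i_{t+1})\mid i]+\gamma\bar e_i\,\mathbb E\big[G_t(\delta_t+\zeta(i_{t+1}))\mid i\big].$$

After averaging over the next action, the two scalar expectations are means of two functions of $y$. These functions depend only on $\theta$ and $\zeta$. Neither $\zeta$ nor $\bar e_i$ changes when the rows in $\mathcal I$ change.

Preserving the two means for each $i\in\mathcal I$ therefore preserves the middle part. Apply Appendices A.1 and A.2 with these $2|\mathcal I|+n'$ coordinates. □
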